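# How Far Shrinking Projection Methods Miss the Nearest Solution without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** A shrinking projection method projects a fixed anchor onto a decreasing sequence of convex sets. For monotone problems its limit is the solution nearest to the anchor, and the same conclusion has been claimed without monotonicity. We prove a lower bound that applies to each individual problem. Suppose that the method converges strongly to a solution from every anchor in a Hilbert space, that its iterates depend continuously on the anchor, and that the solution set is weakly closed. Suppose also that a convex combination of solutions from a ball of radius $R$ has distance $\nu>0$ from the solution set. Then, on a nonempty open set of anchors, the distance to the limit exceeds the distance to the solution set by more than $\nu/(6+4\log_2(R/\nu))$. A planar Lipschitz variational inequality with dual solutions shows that this order, including the logarithm, is best possible. For possibly discontinuous methods that never discard a given solution, we prove a lower bound cubic in the failure of star-shapedness. Its exponent is sharp in that class.

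**MSC:** 47J20; 47J25; 41A65

**Keywords:** variational inequalities; dual solutions; shrinking projection methods; nearest points; lower bounds

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $\alpha$-Lipschitz, $S:C\to C$ nonexpansive, $B:C\to H$ $\beta$-inverse strongly monotone, and $M$ maximal monotone with domain in $C$. We write $F(S)$ for the fixed point set of $S$. The variational inequality for $A$ and its dual have the solution sets
$$SOL(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$
$$SOL_D(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Put
$$\Theta=SOL(C,A)\cap F(S)\cap(B+M)^{-1}(0),\qquad \Theta_D=\Theta\cap SOL_D(C,A).$$

The shrinking projection method of Takahashi, Takeuchi and Kubota [1] selects the fixed point nearest to an arbitrary anchor $x\in H$. Gu and Lu [2] used this technique to find points of $\Theta$ when $A$ is monotone. In 2015, Ye and He [3] solved variational inequalities without monotonicity by accumulating half-spaces containing $SOL_D(C,A)$. Methods for nonmonotone equilibrium problems in Hilbert spaces followed [4–6]. These results give convergence to some solution.

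Burachik and Díaz Millán [7] went further in $\mathbb R^n$. Unless their method terminates, its limit is the projection of the anchor onto the closed convex hull of the solutions that survive all cuts. That set, however, depends on the run.

Arunchai, Plubtieng and Seangwattana [8] combined [2] and [3]. They asserted convergence to the nearest point of $\Theta$ itself whenever $SOL_D(C,A)$ and $\Theta$ are nonempty. Their proof treats $\Theta$ as convex, and the assertion is false (Remark 3.1). Convergence to some solution is restored if $\Theta_D\neq\emptyset$. This leaves the question of how much of the nearest point conclusion can be saved, perhaps by better cuts.

We measure the loss by the *excess* $\|x-q(x)\|-\operatorname{dist}(x,\Theta)$, where $q(x)$ is the limit from the anchor $x$. Our results are as follows.

1. If the iterates depend continuously on $x\in H$ and $\Theta$ is weakly closed, some anchor has excess greater than $\nu/(6+4\log_2(R/\nu))$, with $\nu,R$ as in the abstract (Theorem 3.3).
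2. The iteration of [8] attains this order on a planar example. There the excess is at most $10$, although $\Theta$ is at infinite Hausdorff distance from its convex hull (Theorem 3.4).
3. For continuous methods, zero excess on $H$ forces convexity of $\Theta$, even without weak closedness (Theorem 3.6).
4. Without continuity, a method that retains a solution $p$ obeys a cubic bound in the failure of star-shapedness about $p$ (Theorem 3.7).

Corollary 3.10 states which versions of the algorithm of [8] each bound covers.

The closest geometric results concern Chebyshev sets [9–11] and continuous selections of nearly best approximations [12, 13]. We borrow from Klee and Vlasov the idea of using a fixed point theorem to move away from a set. Arguments for continuous selections do not apply directly, because $q$ can be discontinuous when every iterate is continuous. This difference produces the logarithm (Remark 3.5). We know of no earlier lower bound of this kind for shrinking projection methods.

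## 2. Preliminaries

Let $Z\subset H$ be nonempty and closed, and write $d(x)=\operatorname{dist}(x,Z)$. The metric projection onto a nonempty closed convex set $D$ is denoted by $P_D$.

**Definition 2.1.** A *shrinking scheme* for $Z$ assigns to each $x\in H$ nonempty closed convex sets $D_1(x)\supset D_2(x)\supset\cdots$ such that $x_n(x):=P_{D_n(x)}x$ converges strongly to a point $q(x)\in Z$. Put
$$\varepsilon(x)=\|x-q(x)\|-d(x),\qquad E=\sup_{x\in H}\varepsilon(x).$$
The scheme *keeps* $p$ if $p\in D_n(x)$ for all $n$ and $x$. It is *regular at $x$* if, for every $\delta>0$, there is $n$ such that $x_n(\cdot)$ is continuous at $x$ and $\|x_n(x)-q(x)\|<\delta$. It is *regular* if it is regular at every point.

A scheme with continuous iterates is regular. The sets $D_n(x)$ may be constructed in any way, even with full knowledge of $Z$.

**Lemma 2.2.** *Every shrinking scheme satisfies*
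$$\langle x-x_n(x),\,q(x)-x_n(x)\rangle\le0, \tag{2.1}$$
$$\|q(x)-x_n(x)\|^2\le\|x-q(x)\|^2-\|x-x_n(x)\|^2. \tag{2.2}$$
*If it keeps $p$, then $\langle x-q(x),p-q(x)\rangle\le0$. If it is regular, then $\varepsilon$ is lower semicontinuous.*

*Proof.* Since $q(x)\in D_n(x)$, the projection inequality gives (2.1), which is equivalent to (2.2). For $p$, pass to the limit in the same inequality. If $x_n(\cdot)$ is continuous at $x$, then (2.2) gives $\liminf_{a\to x}\|a-q(a)\|\ge\|x-x_n(x)\|$. By regularity, $x_n(x)$ can be taken arbitrarily close to $q(x)$. ∎

The next lemma is a standard stability property.

**Lemma 2.3.** *Let $D(a)=\{v\in C:\langle f_j(a),v\rangle\le b_j(a),\ 1\le j\le N\}$, where $f_j$ and $b_j$ are continuous at $x$. If some $p\in C$ satisfies all the inequalities strictly for $a=x$, then $a\mapsto P_{D(a)}a$ is continuous at $x$.*

*Proof.* Let $a_k\to x$, $w_k=P_{D(a_k)}a_k$ and $w=P_{D(x)}x$. For each $\theta\in(0,1]$, the point $(1-\theta)w+\theta p$ eventually lies in $D(a_k)$. Hence $\limsup\|x-w_k\|\le\|x-w\|$. Every weak cluster point of $\{w_k\}$ lies in $D(x)$, so it equals $w$. Weak convergence and the norm inequality give $w_k\to w$. ∎

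**Lemma 2.4** ([10, 11]). *If every point of $H$ has a unique nearest point in $Z$ and the nearest point mapping is continuous, then $Z$ is convex.*

Our main tool says that the distance to $Z$ can be doubled at an additive cost $E$.

**Lemma 2.5.** *Let $Z$ be weakly sequentially closed and have a regular shrinking scheme with $E<\infty$. If $0<t<d(y)$, then there is $x\in H$ with*
$$\|x-y\|\le t\quad\text{and}\quad d(x)>2t-E.$$

*Proof.* Translate so that $y=0$. For $\|a\|\le t$ we have $\|q(a)\|\le\Lambda:=2t+d(0)+E$. The set $Z_\Lambda=\{z\in Z:\|z\|\le\Lambda\}$ is weakly compact by the Eberlein–Šmulian theorem. It is covered by the weakly open sets $\{w:\langle w,z\rangle>t\|z\|\}$, $z\in Z_\Lambda$. Let $L$ be the span of the points $z$ defining a finite subcover, and let $K=\{a\in L:\|a\|\le t\}$. Then
$$\|P_Lq(a)\|>t\qquad(a\in K). \tag{2.3}$$

For each $k$, cover $K$ by finitely many open balls of radius $1/k$ with centres $b\in K$. Let $\{\psi_b\}$ be a subordinate continuous partition of unity, and put $g_k(a)=\sum_b\psi_b(a)q(b)$. Brouwer's theorem gives $a_k\in K$ with $a_k=P_K(-g_k(a_k))$. Along a subsequence, $a_k\to x\in K$ and $g_k(a_k)\rightharpoonup g$. Since $P_K=P_KP_L$ and $L$ is finite-dimensional,
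$$x=P_K(-P_Lg). \tag{2.4}$$

The point $g_k(a_k)$ is a convex combination of points $q(b)$ with $b\in K$ and $\|b-x\|\le\delta_k$, where $\delta_k\to0$. Each of them satisfies $\|x-q(b)\|\le d(x)+E+2\delta_k$. Therefore
$$\|x-g\|\le d(x)+E. \tag{2.5}$$

Fix $n$ such that $x_n(\cdot)$ is continuous at $x$. Apply (2.1) at these points $b$. As $q$ is bounded on $K$, we obtain, uniformly in $b$ as $k\to\infty$,
$$\langle x-x_n(x),q(b)-x_n(x)\rangle\le o(1).$$
This inequality passes to convex combinations and weak limits, so $\langle x-x_n(x),g-x_n(x)\rangle\le0$. Regularity now gives $\langle x-q(x),g-q(x)\rangle\le0$, that is,
$$\Big\|q(x)-\frac{x+g}2\Big\|\le\frac{\|x-g\|}2. \tag{2.6}$$

If $\|P_Lg\|>t$, then (2.4) gives $\|x-g\|\ge\|x-P_Lg\|=t+\|P_Lg\|>2t$. Otherwise (2.4) gives $P_L(x+g)=0$, and (2.6) and (2.3) yield $\|x-g\|\ge2\|P_Lq(x)\|>2t$. In both cases (2.5) finishes the proof. ∎

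## 3. Main results

We first give the algorithm to which the bounds will be applied. Write $J_s=(I+sM)^{-1}$, and fix sequences satisfying

(A) $0<\inf\rho_n\le\sup\rho_n<1/\alpha$,

(B) $0<\inf s_n\le\sup s_n<2\beta$,

(C) $\alpha_n>0$ and $\sup\alpha_n<1$.

**Algorithm 1.** Fix a tolerance $\tau\ge0$ and an anchor $x\in H$. Put $D_1=C$, and for $n\ge1$ do the following.

**Step 1.** Put $x_n=P_{D_n}x$, $v_n=J_{s_n}(x_n-s_nBx_n)$ and $z_n=P_C(v_n-\rho_nAv_n)$.

**Step 2.** Put $\gamma_n=x_n-z_n$, choose $\eta_n\in(0,1]$, and put $u_n=x_n-\eta_n\gamma_n$.

**Step 3.** Put $w_n=P_C(v_n-\rho_nAz_n)$ and $y_n=\alpha_nx_n+(1-\alpha_n)Sw_n$.

**Step 4.** Put
$$D_{n+1}=\{v\in D_n:\ \|y_n-v\|\le\|x_n-v\|,\ \ \langle Au_n,v-u_n\rangle\le\tau\|x_n-y_n\|\}.$$

We call the $\eta_n$ *prescribed* if they do not depend on $x$. The *Armijo rule*, with $\lambda,\sigma\in(0,1)$, takes $\eta_n=\lambda^j$ for the least integer $j\ge0$ such that
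$$\langle Ax_n-A(x_n-\lambda^j\gamma_n),\gamma_n\rangle\le\sigma\|\gamma_n\|^2. \tag{3.1}$$
If $\alpha\le\sigma$, this rule gives the prescribed value $\eta_n=1$.

**Remark 3.1.** The iteration of [8] is the case $x\in C$, $\tau=0$, with the Armijo rule. We have made two corrections. We omit its half-space of index $n+1$, which is not yet defined at iteration $n$, and its stopping test $\gamma_n=0$, which ignores $S$.

Take $H=C=\mathbb R$, $B=M=0$ and $Au=\min\{u,|u-1|\}$. Then $SOL(C,A)=\{0,1\}$ and $SOL_D(C,A)=\{0\}$. From $x=3/4$, the first cut removes $1$. For $S=I$ this is the nearest point of $\Theta$, and for $S\equiv1$ it is the only point of $\Theta$. Thus [8, Theorem 3.1] fails. We shall assume $\Theta_D\ne\emptyset$ instead.

For regularity we use one more condition.

(D) Either $\tau>0$, or else $C=H$, $S=I$, $B=M=0$ and some $p$ satisfies $\langle Au,u-p\rangle>0$ whenever $Au\ne0$.

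The second alternative does not restrict the shape of $\Theta$. Any closed set $Z\ni p$ is the zero set of the $3$-Lipschitz mapping $Au=d(u)(u-p)/\|u-p\|$, with $Ap=0$.

**Proposition 3.2.** *If $\Theta_D\neq\emptyset$, then Algorithm 1 is a shrinking scheme for $\Theta$ that keeps every point of $\Theta_D$. Under (D), it is regular when the $\eta_n$ are prescribed. Under (D) and the Armijo rule, it is regular at any given anchor for all but countably many $\sigma$.*

*Proof.* The convergence argument is the usual one [1, 2]. Let $p\in\Theta_D$. Monotonicity of $M$ and inverse strong monotonicity of $B$ give
$$2\langle x_n-v_n,v_n-p\rangle\ge2s_n\langle Bx_n-Bp,v_n-p\rangle\ge-\frac{s_n}{2\beta}\|x_n-v_n\|^2.$$
Hence $\|v_n-p\|^2\le\|x_n-p\|^2-(1-\frac{s_n}{2\beta})\|x_n-v_n\|^2$. The projection inequalities for $w_n$ and $z_n$, together with $\langle Az_n,z_n-p\rangle\ge0$, give
$$\begin{aligned}\|w_n-p\|^2&\le\|v_n-p\|^2-\|v_n-w_n\|^2+2\rho_n\langle Az_n,z_n-w_n\rangle\\
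&\le\|v_n-p\|^2-\|v_n-z_n\|^2-\|z_n-w_n\|^2+2\rho_n\langle Av_n-Az_n,w_n-z_n\rangle\\
&\le\|v_n-p\|^2-(1-\rho_n^2\alpha^2)\|v_n-z_n\|^2.\end{aligned}$$
Consequently, for a constant $c_0>0$,
$$\|y_n-p\|^2\le\|x_n-p\|^2-c_0\big(\|x_n-v_n\|^2+\|v_n-z_n\|^2\big)-\alpha_n(1-\alpha_n)\|x_n-Sw_n\|^2. \tag{3.2}$$
Also $\langle Au_n,p-u_n\rangle\le0$. Both conditions in Step 4 are equivalent to affine inequalities in $v$. So each $D_n$ is closed and convex and contains $p$.

The numbers $\|x_n-x\|$ are nondecreasing and bounded by $\|p-x\|$. For $k\ge n$ we have $\|x_k-x_n\|^2\le\|x_k-x\|^2-\|x_n-x\|^2$. Thus $x_n\to q\in\bigcap D_n$, and $\|y_n-q\|\le\|x_n-q\|\to0$. By (3.2) and $\|w_n-z_n\|\le\|v_n-z_n\|$, the sequences $v_n,z_n,w_n$ also tend to $q$.

Step 3 and (C) now give $Sq=q$. The projection inequality for $z_n$ and (A) give $q\in SOL(C,A)$. Since $(x_n-v_n)/s_n-Bx_n\in Mv_n$ and $M$ has closed graph, $-Bq\in Mq$. Hence $q\in\Theta$.

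Assume (D), and in its second alternative take the point $p$ specified there. We claim that $p$ satisfies both inequalities of Step 4 strictly whenever $x_n\notin\Theta$. The first is strict by (3.2), since $x_n=v_n=z_n=Sw_n$ would imply $x_n\in\Theta$. In particular $y_n\ne x_n$, so the second is strict if $\tau>0$. In the other alternative, $\|Au_n-Ax_n\|\le\alpha\rho_n\|Ax_n\|<\|Ax_n\|$. Thus $Au_n\ne0$, and the claim follows.

Let the $\eta_n$ be prescribed. Induction and Lemma 2.3 show that $x_n(\cdot)$ is continuous at $x$ whenever $x_1(x),\dots,x_{n-1}(x)\notin\Theta$. If $x_n\in\Theta$, then $u_n=y_n=x_n$, so $x_{n+1}=x_n$ and $q=x_n$. This proves regularity.

Finally, fix $x$ and $\lambda$ in the Armijo rule. As the earlier step lengths range over the powers of $\lambda$, only countably many pairs $(x_n,\gamma_n)$ can occur. Exclude every $\sigma$ that gives equality in (3.1) for some $j$ and some such pair with $\gamma_n\neq0$. For the remaining $\sigma$ the same induction works. Indeed, $\eta_n$ is constant near $x$ if $\gamma_n(x)\ne0$, and $u_n$ is continuous at $x$ regardless of $\eta_n$ if $\gamma_n(x)=0$. ∎

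**Theorem 3.3.** *Let $Z$ be weakly sequentially closed. Let $y$ be a convex combination of points of $Z$ lying in a closed ball of radius $R$, and suppose that $\nu=d(y)>0$. For every regular shrinking scheme for $Z$, the set of $x\in H$ with*
$$\varepsilon(x)>\frac{\nu}{6+4\log_2(R/\nu)} \tag{3.3}$$
*is nonempty and open.*

*Proof.* Write $y=\sum\theta_i\zeta_i$ for the given combination. For every $w\in H$,
$$\sum\theta_i\|w-\zeta_i\|^2=\|w-y\|^2+\sum\theta_i\|y-\zeta_i\|^2.$$
Taking $w$ to be the centre of the ball shows that the last sum is at most $R^2$. Thus
$$d(w)^2\le\|w-y\|^2+R^2\qquad(w\in H), \tag{3.4}$$
and in particular $\nu\le R$.

Put $k=\lceil2\log_2(2R/\nu)\rceil$ and suppose that $kE<\nu/2$. Choose $t_0$ with $\nu/2+kE<t_0<\nu$. Let $t_j=E+2^j(t_0-E)$, so that $t_{j+1}=2t_j-E$. Starting from $a_0=y$, Lemma 2.5 gives points $a_j$ with
$$d(a_j)>t_j,\qquad\|a_{j+1}-a_j\|\le t_j=t_{j+1}-t_j+E.$$
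Summing, we get $\|a_k-y\|\le t_k-t_0+kE<t_k-\nu/2$. By (3.4),
$$R^2\ge d(a_k)^2-\|a_k-y\|^2>\frac\nu2\,t_k>\frac{2^k\nu^2}4\ge R^2,$$
a contradiction. Hence $E\ge\nu/(2k)$. Since $2k<6+4\log_2(R/\nu)$, some anchor satisfies (3.3). Openness follows from Lemma 2.2. ∎

The logarithm cannot be removed, even for Algorithm 1 in the plane.

**Theorem 3.4.** *Let $H=C=\mathbb R^2$, $S=I$, $B=M=0$ and*
$$Z=\{(s,h):|s|\ge e^h\}.$$
*For every $\alpha>0$ there is an $\alpha$-Lipschitz mapping $A$ with $\Theta=Z$, satisfying the second alternative of (D), for which Algorithm 1 with $\tau=0$, $\eta_n=1$ and any parameters satisfying (A)–(C) has $E\le10$.*

*For each $R\ge4$, the midpoint of the solutions $(\pm R,\ln R)$ has distance $\nu_R\in[0.9\ln R,\,1+\ln R]$ from $Z$. Consequently, the denominator in (3.3) cannot be replaced by a function that is $o(\log(R/\nu))$ as $R/\nu\to\infty$.*

*Proof.* Write $Z_\pm=\{(s,h):\pm s\ge e^h\}$ and $U=\mathbb R^2\setminus Z$. For $m>0$ put
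$$T_m=\{(s,h):h\le ms-\ln m-1\},\qquad N(m)=\frac{(-m,1)}{\sqrt{1+m^2}}.$$
The half-plane $T_m$ contains $Z_+$ and has outer unit normal $N(m)$. Its boundary is tangent to $Z_+$ at $(1/m,-\ln m)$. Its mirror image in the vertical axis contains $Z_-$.

*The mapping.* On the interval $\{m>0:ms<1\}$, the function $m\mapsto ms-\ln m-1$ has negative derivative. It decreases from $+\infty$ to $\ln s$ if $s>0$, and to $-\infty$ if $s\le0$. Hence each $u\notin Z_+$ lies on $\partial T_m$ for a unique $m=m(u)$ in this interval. The function $\mu=\ln m(\cdot)$ is smooth and has nonzero gradient. Moreover,
$$u\in T_m\iff m\le m(u),\qquad\text{for }u=(s,h)\text{ with }s\le0. \tag{3.5}$$

Let $\kappa=1/\|\nabla\mu\|$ on $U$ and $\kappa=0$ on $Z$. Put
$$\varphi(u)=\inf_{w\in\mathbb R^2}\{\|u-w\|+\kappa(w)\}.$$
Then $\varphi$ is $1$-Lipschitz and $0\le\varphi\le\kappa$. It is positive on $U$, because $\kappa$ is locally bounded away from zero there. Define
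$$Au=\frac\alpha2\,\varphi(u)N(m(u))\quad(u\in U),\qquad Au=0\quad(u\in Z).$$

We have $\|dN/d(\ln m)\|=m/(1+m^2)\le1/2$. Along a segment in $U$, the derivative of $A$ therefore has norm at most $3\alpha/4$ almost everywhere. If a segment $[u,u']$ meets $Z$, then $\|Au\|+\|Au'\|\le\frac\alpha2\|u-u'\|$. So $A$ is $\alpha$-Lipschitz, and its zero set is $Z$. An interior point $p$ of $Z_+$ is interior to every $T_m$, so it satisfies the second alternative of (D).

*The cuts.* Let $x_n\in U$. Then $z_n=x_n-\rho_nAx_n$ and $\|z_n-x_n\|\le\varphi(x_n)/2$. The segment $[x_n,z_n]$ lies in $U$, and at distance $t$ from $x_n$ on it we have $\|\nabla\mu\|\le1/(\varphi(x_n)-t)$. Integration gives
$$m_n:=m(z_n)\le2m(x_n). \tag{3.6}$$
The two inequalities of Step 4 read
$$\langle Az_n,x_n-v\rangle\ge\tfrac12(1-\alpha_n)\rho_n\|Az_n\|^2,\qquad
\langle Az_n,x_n-v\rangle\ge\rho_n\langle Az_n,Ax_n\rangle.$$
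The second says that $v\in T_{m_n}$. From $\|Az_n-Ax_n\|\le\|Ax_n\|$ we get $\langle Az_n,Ax_n\rangle\ge\frac12\|Az_n\|^2>0$. Thus the second implies the first, and
$$D_{n+1}=D_n\cap T_{m_n},\qquad x_n\notin T_{m_n}. \tag{3.7}$$
Once an iterate lies in $Z$, the sets and iterates stay constant. In particular,
$$\|x-q(x)\|\le\Delta:=\operatorname{dist}(x,Z_+).$$

*The excess.* It follows that $\varepsilon(x)=0$ if $x\in Z$ or the first coordinate of $x$ is nonnegative. Let $x=(-c,b)\in U$ with $c>0$. The signed distance from $x$ to $T_m$ is
$$\delta(m)=\frac{b+mc+\ln m+1}{\sqrt{1+m^2}}.$$
Since $T_m$ contains $Z_+$ and its mirror image contains $Z_-$,
$$\delta(m)\le\Delta,\qquad\delta(m)\le d(x)+\frac{2mc}{\sqrt{1+m^2}}. \tag{3.8}$$

Suppose first that $c^2\le4\Delta$. Write $P_{Z_+}x=(1/m,-\ln m)$. Then $\Delta=\delta(m)$, and comparing first coordinates in $P_{Z_+}x=x-\Delta N(m)$ gives $1/m+c=\Delta m/\sqrt{1+m^2}$. For $k=mc/\sqrt{1+m^2}$ we obtain
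$$k^2\le\frac{4\Delta m^2}{1+m^2}\le4(1+k).$$
Hence $k<5$, and (3.8) gives $\Delta\le d(x)+10$.

Suppose next that $c^2>4\Delta$. Let $f(m)=x-\delta(m)N(m)$ be the projection of $x$ onto $\partial T_m$. For $m\le2/c$, its first coordinate is at most $-c+m\Delta<-c/2$, and so $m(f(m))=m$. We also have
$$u=(s,h)\in U,\quad s\le-c/2\quad\Longrightarrow\quad m(u)<1/c. \tag{3.9}$$
Otherwise $\xi=m(u)|s|\ge1/2$, so that $\ln|s|-h=\ln\xi+\xi+1>0$ and $u\in Z_-$.

Put $m_0=m(x)$, so that $x_1=f(m_0)$ and $m_0<1/c$. We claim that, as long as $x_1,\dots,x_n\in U$,
$$m_0<m_1<\dots<m_n<2/c,\qquad x_{n+1}=f(m_n).$$
For the induction step, (3.9) applied to $x_n=f(m_{n-1})$ gives $m_{n-1}<1/c$. Then (3.5)–(3.7) give $m_{n-1}<m_n<2/c$. By (3.5), $x\notin T_{m_n}$, so $f(m_n)=P_{T_{m_n}}x$. Again by (3.5), this point lies in $T_{m_j}$ for every $j\le n$. It therefore equals $x_{n+1}$, which proves the claim.

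By (3.8), every iterate is now within $d(x)+4$ of $x$. The two cases together give $E\le10$.

*The nonconvexity.* Using $T_{1/e}$ and its mirror image, we get $\nu_R\ge\ln R/\sqrt{1+e^{-2}}\ge0.9\ln R$. Since $(1,0)\in Z$, also $\nu_R\le1+\ln R$. Thus $R/\nu_R\to\infty$, while
$$E\le10\le\frac{12\,\nu_R}{\ln(R/\nu_R)}.$$
The scheme is regular by Proposition 3.2, so the last assertion follows. ∎

**Remark 3.5.** If $q$ itself is continuous and $\dim H<\infty$, the classical argument [9, 10] gives $E\ge\nu$. Indeed, a fixed point of $x\mapsto y+t(y-q(x))/\|y-q(x)\|$ satisfies $\|x-y\|=t$ and $\|x-q(x)\|\ge t+\nu$. Now use (3.4) and let $t\to\infty$. Hence every continuous mapping of the plane into the set $Z$ of Theorem 3.4 has unbounded excess, whereas Algorithm 1 has bounded excess.

We next determine what remains when either hypothesis of Theorem 3.3 is dropped.

**Theorem 3.6.** *Let $Z$ be nonempty and closed. Suppose that for each $x\in H$ there is a shrinking scheme for $Z$ that has $E=0$ and is regular at $x$. Then $Z$ is convex.*

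*Proof.* Fix $x$ and such a scheme. If $x_n(\cdot)$ is continuous at $x$, then (2.2) and $E=0$ give
$$\limsup_{a\to x}\|q(a)-x_n(x)\|^2\le d(x)^2-\|x-x_n(x)\|^2.$$
Taking $x_n(x)$ arbitrarily close to $q(x)$ shows that $q$ is continuous at $x$.

Let $z$ be any nearest point of $Z$ to $x$. For $0<t\le1$, it is the unique nearest point to $x+t(z-x)$. Thus $q(x+t(z-x))=z$, and continuity gives $q(x)=z$. So nearest points are unique everywhere, and all the schemes have the same continuous limit mapping. Lemma 2.4 applies. ∎

**Theorem 3.7.** *Let $Z$ be closed, and consider any shrinking scheme for $Z$ that keeps a point $p\in Z$. Put $E_0=\sup\{\varepsilon(x):x\in\operatorname{conv}Z\}$. For every $z\in Z$ and $y\in[z,p]\setminus\{z\}$,*
$$E_0\ge\frac{d(y)^3}{36\|y-z\|^2}. \tag{3.10}$$

*Proof.* Assume $E_0<\infty$ and put $\omega=(p-z)/\|p-z\|$. Consider $w\in[z,p)$ with $r=d(w)>E_0$. Choose $\zeta_k\in Z$ with $\|w-\zeta_k\|\to r$. Put $a_k=(w+\zeta_k)/2\in\operatorname{conv}Z$ and $q_k=q(a_k)$.

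We have $\|a_k-q_k\|\le r/2+E_0+o(1)$ and $\|w-q_k\|\ge r$. The parallelogram law gives
$$\|q_k-\zeta_k\|^2=2\|q_k-a_k\|^2+\tfrac12\|w-\zeta_k\|^2-\|q_k-w\|^2\le2E_0(r+E_0)+o(1).$$
By Lemma 2.2, and since $\|a_k-w\|\to r/2$, for large $k$ we have
$$\langle a_k-q_k,p-w\rangle\le\langle a_k-q_k,q_k-w\rangle=\langle a_k-w,q_k-w\rangle-\|q_k-w\|^2\le0.$$
As $w-\zeta_k=2(a_k-q_k)+2(q_k-\zeta_k)$, it follows that $\langle w-\zeta_k,\omega\rangle\le2\|q_k-\zeta_k\|$. Expanding $\|w+t\omega-\zeta_k\|^2$ and letting $k\to\infty$, we find for $t>0$ that
$$d(w+t\omega)^2\le r^2+4t\sqrt{2E_0(r+E_0)}+t^2.$$

Thus the upper right derivative of $d^{3/2}$ at $w$ in the direction $\omega$ is at most $3\sqrt{2E_0(1+E_0/r)}\le6\sqrt{E_0}$. At points where $d\le E_0$, it is at most $\frac32\sqrt{E_0}$, because $d$ is $1$-Lipschitz. Integrating from $z$ gives $d(y)^{3/2}\le6\sqrt{E_0}\,\|y-z\|$. ∎

**Example 3.8.** The exponent in (3.10) is sharp for shrinking schemes, and Theorem 3.3 needs regularity. For $0<\theta<1$, let
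$$U=\{(s,h):|s|<\theta(1-|h|)\},\qquad Z=\mathbb R^2\setminus U,\qquad p=(0,-1).$$
For $x\in Z$, put $D_n(x)=\mathbb R^2$. For $x=(s,h)\in U$ with $s\ge0$, consider the half-planes
$$Q_c=\{(s',h'):s'\ge c(1+h')\},\qquad s/(1+h)\le c\le\theta.$$
They all contain $p$. The first contains $x$ and the last misses $U$. By continuity, $P_{Q_c}x\in\partial U$ for some $c$, and we put $D_n(x)=Q_c$. For $s<0$ use the mirror image.

For $s\ge0$, the vector $q(x)-x$ has direction $(1,-c)$. A side line of $U$ nearest to $x$ has outer normal $(1,\pm\theta)$, at an angle of at most $2\arctan\theta$ from this direction. Since $q(x)\in\overline U$, we get $\|x-q(x)\|\le d(x)(1+\theta^2)/(1-\theta^2)$. Hence
$$E\le\frac{2\theta^3}{1-\theta^2}.$$
This matches the order of (3.10) for $z=(0,1)$ and $y=0$, where $d(y)=\theta/\sqrt{1+\theta^2}$. In contrast, Theorem 3.3 applied to the points $(\pm\theta,0)$ gives $E>\theta/12$ for every regular scheme.

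**Example 3.9.** Theorem 3.3 needs weak closedness. In $\ell^2\times\mathbb R$, let $Z=\{(w,h):h\le\|w\|\}$. This closed nonconvex set is the union of the half-spaces $Q_\omega=\{(w,h):h\le\langle w,\omega\rangle\}$ with $\|\omega\|=1$.

The unit sphere of $\ell^2$ is a retract of its unit ball [14]. So for each $\delta>0$ there is a continuous unit vector field $\omega(w)$ equal to $w/\|w\|$ for $\|w\|\ge\delta$. The scheme $D_n(w,h)=Q_{\omega(w)}$ is regular and keeps $0$. Its excess is
$$\frac{(h-\langle w,\omega(w)\rangle)^+-(h-\|w\|)^+}{\sqrt2}\le\sqrt2\,\delta.$$
Thus the infimum of $E$ over regular schemes is zero. By Theorem 3.6, it is not attained.

Taking $Z=\Theta$, we obtain the consequences for Algorithm 1.

**Corollary 3.10.** *Suppose that $\Theta_D\ne\emptyset$ and (A)–(C) hold.*

1. *Assume (D), and let the $\eta_n$ be prescribed. This includes the Armijo rule when $\alpha\le\sigma$. If $\Theta$ is nonconvex, the limit fails to be a nearest solution on a nonempty open set of anchors in $H$. If $\Theta$ is also weakly sequentially closed, as it is when $\dim H<\infty$, then the bound of Theorem 3.3 holds.*
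2. *Assume (D), use the Armijo rule, and fix all parameters except $\sigma$. If $\Theta$ is nonconvex, then for all but countably many $\sigma$ there is an anchor in $H$ whose limit is not a nearest solution.*
3. *For any $\tau\ge0$ and any rule for $\eta_n$, the bound (3.10) holds for every $p\in\Theta_D$. In particular, convergence to a nearest solution from every anchor in $C$ forces $\Theta$ to be star-shaped about every point of $\Theta_D$.*

*Proof.* Part 1 follows from Proposition 3.2, Lemma 2.2 and Theorems 3.3 and 3.6. For part 2, suppose that uncountably many $\sigma$ give $E=0$. At each anchor, one of these schemes is regular by Proposition 3.2, so Theorem 3.6 makes $\Theta$ convex. Part 3 follows from Theorem 3.7, since $\operatorname{conv}\Theta\subset C$. ∎

## 4. Conclusions

A common dual solution restores strong convergence of the iteration of [8], but it does not restore convergence to the nearest solution. When anchors range over $H$, no regular shrinking scheme has that property for a nonconvex solution set. For weakly closed sets the unavoidable excess is at least of order $\nu/\log(2R/\nu)$, and the iteration of [8] attains this order on a planar example. Without regularity, retaining one solution still forces the cubic bound (3.10).

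We have not optimized the numerical constants. Examples 3.8 and 3.9 concern general shrinking schemes, and we do not claim that Algorithm 1 realizes them.
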